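# A Counting Proof of Convergence for Iterative Sequential Action Control under Its Contractive Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the stability theorem of Tzorakoleftherakis and Murphey for iterative Sequential Action Control (iSAC): a closed loop that meets the contractive constraint of iSAC at every step converges to the origin. The hypotheses are among the original ones. The model is exact, the dynamics are bounded on compact sets uniformly in time, the terminal cost is nonnegative, and the running cost dominates a continuous, positive definite, radially unbounded function. The proof counts the sampling intervals in which the state is large. It uses neither Barbălat's lemma nor an integral over an infinite horizon, and it applies to every sampling time up to the horizon. Finally, two scalar examples show that the constraint must remain part of the statement: a small sampling time need not keep it feasible, and without it the state need not converge to the origin.

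## I. Introduction

Stability of model-predictive control (MPC) is usually deduced from a decrease of the predicted cost between time steps [1], and the predictions do not have to be optimal for this purpose [2]. In discrete time the deduction is brief. Every step spent away from the origin uses up a fixed part of a finite initial cost, so there are only finitely many such steps. In continuous time one must also control the state between samples. The usual tool is Barbălat's lemma [3], as in [4], [5].

Tzorakoleftherakis and Murphey [6] took this route for iSAC, their extension of Sequential Action Control [7]. At each time step, iSAC inserts one constant action into the previous plan, and it accepts the action if the cost satisfies a contractive constraint. Their main result [6, Theorem 1] is that the closed-loop state tends to zero for sufficiently small sampling time. Starting from the constraint, the proof has four stages:

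1. It defines a cost-to-go at intermediate times.
2. It bounds an integral along a trajectory spliced from the closed loop and the current prediction.
3. It argues that the state and its derivative are bounded for all time.
4. It cites a lemma of Barbălat type.

The last stage has convenient variants [8] and a direct proof [9], but these still start from a convergent integral over an infinite horizon.

This paper shows that the discrete-time count can be applied directly. An interval in which the state is large, even for an instant, lowers the cost by a fixed amount. This one estimate replaces all four stages. It requires an exact model, a bound on the dynamics over compact sets, and the lower bounds on the costs assumed in [6].

The estimate is an instance of the classical annulus argument, associated with Marachkov's stability theorem (see [10]). A similar estimate appears in the usual proof of Barbălat's lemma. We claim neither the annulus argument nor the count as new. Our contribution is to use them within a single sampling interval, so that no global property of the trajectory has to be established first.

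One point about the statement needs care. In [6], the sampling time is taken small only so that the constraint can be met at every step, that is, so that the closed loop is defined. We prove convergence for every sampling time at which the closed loop is defined. We do not prove the further assertion that one small sampling time keeps it defined forever [6, Propositions 2 and 3], because that assertion is false. It fails for a single integrator with quadratic costs.

Section II recalls iSAC and the assumptions. Section III treats feasibility of a single step, and Section IV states the stability theorem. Section V contains the examples, and Section VI concludes. The proofs are collected in the Appendix, where the proof of the theorem (Appendix B) can be read independently of the others.

## II. Preliminaries – Iterative Sequential Action Control

We use the setting of [6]. The system is

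$$\dot x=f(t,x,u)=g(t,x)+h(t,x)\,u,\qquad u\in\mathcal U, \tag{1}$$

where $\mathcal U\subset\mathbb R^p$ is a compact box containing $0$. Given a horizon $T>0$ and a sampling time $t_s\in(0,T]$, step $i$ takes place at $t_i=t_0+i\,t_s$ and uses the cost

$$J\big(x(\cdot)\big)=\int_{t_i}^{t_i+T} l\big(t,x(t)\big)\,dt+m\big(t_i+T,x(t_i+T)\big). \tag{2}$$

The data have the usual regularity. The map $f$ is piecewise continuous in $t$ and $C^1$ in $x$, with unique local solutions of (1). The costs $l$ and $m$ are continuous, and $C^1$ in $x$.

**Definition 1.** An *action* $A$ consists of a value $u_A\in\mathcal U$ and an interval $[\tau_A,\tau_A+\lambda_A]$ inside the current horizon. To *insert* $A$ into a control is to replace the control by $u_A$ on that interval.

The default control $u_i^{\rm def}$ agrees with the previous plan $u_{i-1}^*$ up to time $t_{i-1}+T$, and with a given nominal control $u^{\rm nom}$ afterwards. At the first step, $u_0^{\rm def}=u^{\rm nom}$. The plan $u_i^*$ is obtained by inserting one action into $u_i^{\rm def}$. Write $x_i^*(\cdot)$ for its trajectory from the current state $x_i$, and set $J_i=J(x_i^*(\cdot))$.

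For $i\ge1$, the open-loop problem $\mathcal B(t_i,x_i)$ asks for an action that satisfies the *contractive constraint*

$$J_{i-1}-J_i\ \ge\ \int_{t_{i-1}}^{t_i} l\big(t,x_{i-1}^*(t)\big)\,dt. \tag{3}$$

This is inequality (11) of [6]. Their inequality (14) is a rearrangement of it.

**Definition 2.** An *iSAC closed loop* is a sequence of plans $u_0^*,u_1^*,\dots$ in which the action at each step $i\ge1$ solves $\mathcal B(t_i,x_i)$. As in [6, Theorem 1], the model is exact. Thus the closed-loop state is $\overline x_{cl}(t)=x_i^*(t)$ on $[t_i,t_{i+1}]$, and $x_{i+1}=x_i^*(t_{i+1})$.

Let $\mathcal X\subseteq\mathbb R^n$ be a closed set containing $0$. It may be compact or all of $\mathbb R^n$. We keep the following parts of Assumptions 2–4 of [6].

**Assumption 1.** For each compact $C\subseteq\mathcal X$, the map $f$ is bounded on $[t_0,\infty)\times C\times\mathcal U$.

**Assumption 2.** On $\mathcal X$ we have $m\ge0$ and $l(t,x)\ge M(x)$, where $M$ is continuous, positive definite and radially unbounded.

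**Assumption 3.** Each $x_i^*(\cdot)$ is absolutely continuous and takes values in $\mathcal X$.

The uniformity in $t$ in Assumption 1 is also used in [6], where it bounds $\dot{\overline x}_{cl}$.

### Choice of the action

The stability theorem does not depend on how actions are found. The following facts are needed only in Sections III and V. Along a control $u$ with trajectory $x$, define the adjoint by

$$\dot\rho=-\nabla_x l-(D_xf)^{\mathsf T}\rho,\qquad \rho(t_i+T)=\nabla_x m\big(t_i+T,x(t_i+T)\big), \tag{4}$$

and let $\Gamma(t)=h(t,x(t))^{\mathsf T}\rho(t)$. Suppose that $u$, $g$ and $h$ are continuous in $t$ at $\tau_A$. The needle variation formula [11] says that inserting $A$ changes the cost by

$$\lambda_A\,\Gamma(\tau_A)^{\mathsf T}\big(u_A-u(\tau_A)\big)+o(\lambda_A)\qquad(\lambda_A\to0^+). \tag{5}$$

The procedure in [6] computes $\Gamma$ along the default control and selects an application time $\tau_A$. With parameters $\alpha_d<0$ and $R>0$, it takes

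$$u_A=\operatorname{sat}_{\mathcal U}\Big(u_i^{\rm def}+\alpha_d\,(\Gamma\Gamma^{\mathsf T}+R)^{-1}\Gamma\Big)\Big|_{t=\tau_A}, \tag{6}$$

and then searches for a duration that satisfies (3). Assumption 5 of [6] requires that $\Gamma\ne0$, that the cost is nonzero, and that the nominal control is not optimal.

## III. From One Time Step to the Next

A small sampling time helps because a fixed improvement of the plan outweighs a sufficiently short extension of the horizon. The next proposition is a precise form of this continuity argument from [6, Proposition 2]. In it, the length of the next sampling interval is free.

**Proposition 1.** Suppose that inserting an action $A$ with $\tau_A>t_i$ into $u_i^*$ gives a cost strictly below $J_i$. Then there is $s_i>0$ such that $A$ solves $\mathcal B(t_{i+1},x_{i+1})$ whenever $0<t_{i+1}-t_i<s_i$.

Such an action exists if there is a time $\tau\in(t_i,t_i+T)$ at which $u_i^*$, $g$ and $h$ are continuous in $t$, the value $u_i^*(\tau)$ is interior to $\mathcal U$, and $\Gamma(\tau)\neq0$ along $u_i^*$.

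*Proof:* Appendix A.

The threshold $s_i$ depends on the current plan. Section V shows that no fixed sampling time need work at all steps.

## IV. Global Stability Analysis

We now state the main result. It places no restriction on the initial state, and no restriction on the actions other than (3).

**Theorem 1 (Asymptotic Stability).** Let Assumptions 1–3 hold, and let $t_s\in(0,T]$ be arbitrary. Every iSAC closed loop (Definition 2) satisfies

$$\|\overline x_{cl}(t)\|\to0\qquad\text{as }t\to\infty.$$

More precisely, for each $\varepsilon>0$ there is $c>0$, independent of the initial state and the actions, such that $\|\overline x_{cl}\|$ attains a value of at least $2\varepsilon$ in at most $J_0/c$ sampling intervals.

*Proof:* Appendix B.

**Remark 1.** If $J_0<c$, then $\|\overline x_{cl}(t)\|<2\varepsilon$ for all $t\ge t_0$. The count therefore also gives Lyapunov stability of these closed loops, provided that $J_0\to0$ as $x_0\to0$. Theorem 1 of [6] asserts only attractivity.

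**Remark 2.** The proof extends to unequal sampling intervals with $t_i\to\infty$. Group consecutive intervals into blocks of length at least $1$, and add the inequalities (3) within each block. The proof then applies to the blocks, with $1$ in place of $t_s$.

**Remark 3.** The proof does not pass through integrability of $M(\overline x_{cl})$. For instance, it still works if the right side of (3) is replaced by its square, with $c^2$ in place of $c$. Summing that constraint no longer bounds $\int_{t_0}^\infty M(\overline x_{cl})\,dt$, which is the quantity needed for Barbălat's lemma.

## V. Examples

Theorem 1 concerns closed loops that satisfy (3). One might hope to deduce from the assumptions that such a loop exists for small $t_s$. Failing that, one might hope that the actions (6) lead to convergence even when (3) is waived. The two examples below rule out these extensions.

### A. Single integrator

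Take

$$\dot x=u,\quad \mathcal U=[-1,1],\quad l=m=M=x^2,\quad T=1,\quad u^{\rm nom}=0,\quad t_0=0. \tag{7}$$

This system is smooth and controllable. The set $\mathcal X$ may be $\mathbb R$ or $[-26,26]$.

**Proposition 2.** For (7) and every $t_s\in(0,1]$, the following hold.

a) If $|x_0|\le1$, an iSAC closed loop exists.

b) If $x_0=20$, then for every choice of actions the constraint (3) fails at some step with $t_i<5$. Assumptions 1–5 of [6] hold up to and including the first such step.

*Proof:* Appendix C.

### B. Scalar system with drift

Take

$$\dot x=x-x^3+u,\quad \mathcal U=[-6,6],\quad \mathcal X=[-2,2],\quad u^{\rm nom}=0,\quad x_0=1. \tag{8}$$

The set $\mathcal X$ is invariant. The system is controllable on $(-2,2)$, since there $u=6$ gives $\dot x>0$ and $u=-6$ gives $\dot x<0$. Let $l=m=M$, where $M$ is any smooth, positive definite, radially unbounded function with $M'<0$ on $[1,2]$.

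**Proposition 3.** For (8), let the action values be given by (6), with arbitrary application times and durations, and do not enforce (3). Then for all $T>0$ and $t_s\in(0,T]$, Assumption 5 of [6] holds at every step, but $\overline x_{cl}(t)\ge1$ for all $t$.

*Proof:* Appendix D.

### C. Discussion and Limitations

Proposition 2b) shows that Propositions 2 and 3 of [6] cannot hold with one sampling time for all steps, even when the initial state is fixed. Hence [6, Theorem 1] is false if it is read as also asserting that the closed loop exists. Read as a statement about the closed loop that iSAC produces, it is contained in Theorem 1.

Feasibility for all time has to come from further information. Examples are terminal conditions [1], [4], controllability bounds together with a long horizon [12], or a suitably weighted tail cost [13]. We do not address the separate results of [6] on quadratic Lyapunov bounds and on disturbances.

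## VI. Conclusion

Under Assumptions 1–3 and with an exact model, convergence of an iSAC closed loop follows from one estimate on one sampling interval. The estimate also bounds the number of intervals in which the state is large. A small sampling time plays no part in the argument. It can make a single step feasible, but it does not guarantee feasibility at all steps.

## Appendix

### A. Proof of Proposition 1

Insert $A$ into $u_i^*$, and continue the result by $u^{\rm nom}$ after $t_i+T$. Call this control $u$. Its trajectory $x$ from $x_i$ exists on $[t_i,t_i+T]$, and hence slightly beyond. For small $s\ge0$, set

$$\Phi(s)=\int_{t_i}^{t_i+T+s}l\big(t,x(t)\big)\,dt+m\big(t_i+T+s,\,x(t_i+T+s)\big).$$

The function $\Phi$ is continuous and $\Phi(0)<J_i$. Choose $s_i\in(0,\tau_A-t_i)$ so that $\Phi<J_i$ on $[0,s_i]$.

Let $t_{i+1}=t_i+s$ with $0<s<s_i$. On $[t_i,t_{i+1}]$ we have $x=x_i^*$. On the new horizon, $u$ is $u_{i+1}^{\rm def}$ with $A$ inserted. For this choice of plan,

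$$\int_{t_i}^{t_{i+1}}l\big(t,x_i^*(t)\big)\,dt+J_{i+1}=\Phi(s)<J_i,$$

which gives (3).

For the last claim, take $\tau_A=\tau$ and $u_A=u_i^*(\tau)-\kappa\Gamma(\tau)$, with $\kappa>0$ small enough that $u_A\in\mathcal U$. By (5), the cost changes by $-\kappa\|\Gamma(\tau)\|^2\lambda_A+o(\lambda_A)$. This is negative for small $\lambda_A$. ∎

### B. Proof of Theorem 1

Fix $\varepsilon>0$. By Assumptions 1 and 2, there are $K,\mu>0$ such that, for all $t\ge t_0$, $x\in\mathcal X$ and $u\in\mathcal U$,

$$\|f(t,x,u)\|\le K\ \text{ if }\|x\|\le2\varepsilon,\qquad l(t,x)\ge\mu\ \text{ if }\|x\|\ge\varepsilon.$$

Call the interval $[t_i,t_{i+1}]$ *bad* if $\|x_i^*\|\ge2\varepsilon$ somewhere in it. On a bad interval, either $\|x_i^*\|\ge\varepsilon$ throughout, or $x_i^*$ crosses the annulus $\varepsilon\le\|x\|\le2\varepsilon$ from one boundary sphere to the other. A crossing takes time at least $\varepsilon/K$, because the speed in the annulus is at most $K$. In both cases, (3) and $l\ge0$ give

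$$J_i-J_{i+1}\ \ge\ \mu\min\{t_s,\ \varepsilon/K\}=:c>0.$$

The numbers $J_i$ are nonnegative and, by (3), never increase. So at most $J_0/c$ intervals are bad, and $\|\overline x_{cl}(t)\|<2\varepsilon$ for all sufficiently large $t$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### C. Proof of Proposition 2

a) Start with the action $u_A=-x_0/2$ on $[0,1]$, so that $|x_0^*(1)|\le1$. Suppose that $y=x_i^*(t_i+1)$ satisfies $|y|\le1$. At step $i+1$, insert $u_A=-y$ on $[t_i+1,\,t_{i+1}+1]$. On this interval the state moves linearly from $y$ to $(1-t_s)y$, so

$$J_{i+1}-J_i+\int_{t_i}^{t_{i+1}}x_i^*(t)^2\,dt\ \le\ t_sy^2+(1-t_s)^2y^2-y^2=-t_s(1-t_s)y^2\ \le\ 0.$$

Thus (3) holds. The new terminal state lies in $[-1,1]$, and the construction continues by induction.

b) We use the standard fact that (3) bounds the accumulated running cost by $J_0$ (see [12]). Since $|\dot x|\le1$, we have $J_0\le2\cdot21^2=882$, and the state is at least $16$ on $[0,4]$. Let $k$ be the first index with $t_k\ge4$, so that $t_k<5$. If (3) held at steps $1,\dots,k$, then adding these inequalities would give

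$$882\ \ge\ J_0-J_k\ \ge\ \int_0^{4}\overline x_{cl}(t)^2\,dt\ \ge\ 4\cdot16^2=1024,$$

a contradiction.

It remains to check the assumptions of [6]. The conditions on $f$, $l$ and $m$ are immediate. Every trajectory predicted at steps $0,\dots,k$ ends before time $6$, so it stays in $[14,26]$. Along any such trajectory the cost is positive, and (4) gives

$$\Gamma(t)=2x(t_i+1)+\int_t^{t_i+1}2x(s)\,ds>0.$$

Neither the nominal nor the default control is optimal, since $u\equiv-1$ has strictly smaller cost. ∎

### D. Proof of Proposition 3

For controls with values in $[0,6]$, the interval $[1,2]$ is invariant. Indeed, $\dot x=u\ge0$ at $x=1$, and $\dot x=u-6\le0$ at $x=2$.

Along a trajectory in $[1,2]$, put $E(t,s)=\exp\int_t^s\big(1-3x(r)^2\big)\,dr>0$. Solving (4) gives

$$\Gamma(t)=E(t,t_i+T)\,M'\big(x(t_i+T)\big)+\int_t^{t_i+T}E(t,s)\,M'\big(x(s)\big)\,ds<0.$$

Suppose that $x_i\in[1,2]$ and that $u_i^{\rm def}$ takes values in $[0,6]$, as is the case for $i=0$. Since $\alpha_d<0$ and $\Gamma<0$, formula (6) gives $u_A\in[0,6]$. Hence $u_i^*$ and $u_{i+1}^{\rm def}$ take values in $[0,6]$, and $x_i^*$ stays in $[1,2]$. By induction, $\overline x_{cl}(t)\in[1,2]$ for all $t$.

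At every step, $\Gamma\ne0$ and the cost is positive. We also have $\Gamma<0$ along the nominal control. By (5), a short positive action improves that control, so it is not optimal. ∎
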